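# Short steps suffice: How much do loss predictors help in non-stationary convex bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit convex optimization against a moving comparator when the learner receives a prediction of each loss function and observes a single function value per round. Let $\mathcal E_1$ and $\mathcal E_2$ be the total absolute and squared errors of the predictions over $T$ rounds. Up to logarithms and polynomial factors in the dimension, we determine the optimal regret in three settings:

1. Against comparators with $S\ge3$ constant pieces it is $\min\{\mathcal E_1,\sqrt{S\mathcal E_1}\}$, a rate that is impossible for two-armed bandits.
2. In terms of the squared error it is $\min\{\sqrt{\mathcal E_2}S^{1/3}T^{1/6},\sqrt S(\mathcal E_2T)^{1/4}\}$, so the full-information rate $\sqrt{S\mathcal E_2}$ is unattainable.
3. Against comparators with path length $P\ge1$ it is $\min\{\sqrt{\mathcal E_2T},(P\mathcal E_2T)^{1/3}\}$.

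The first two upper bounds extend to arbitrary finite policy classes. Our main technique is to probe unlikely comparators often but with short steps, and to cap the extrapolated error.

## 1 Introduction

A learner in a changing environment often has a forecast of its next loss function, and should be compared with a sequence of decisions rather than a fixed one. With full information, optimistic algorithms give dynamic regret that shrinks with the forecast error (Rakhlin and Sridharan, 2013; Jadbabaie et al., 2015). For example, optimistic exponential weights over a net has regret $\widetilde O(\sqrt{dS\mathcal E_2})$ in dimension $d$ against sequences with $S$ constant pieces.

Much less is known when only the loss of the chosen point is revealed. For general convex losses, Liu et al. (2025) obtain regret $\widetilde O(d^{5/2}\sqrt{ST})$, and $\widetilde O(d^{5/3}P^{1/3}T^{2/3})$ for path length $P$. To our knowledge, it has been open how far these one-point rates improve with the accuracy of a predictor. We settle this question with matching upper and lower bounds.

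| | $S$ pieces, error $\mathcal E_1$ | $S$ pieces, error $\mathcal E_2$ | Path length $P$, error $\mathcal E_2$ |
|---|---|---|---|
| Optimal rate | $\min\{\mathcal E_1,\sqrt{S\mathcal E_1}\}$ | $\min\{\sqrt{\mathcal E_2}S^{1/3}T^{1/6},\sqrt S(\mathcal E_2T)^{1/4}\}$ | $\min\{\sqrt{\mathcal E_2T},(P\mathcal E_2T)^{1/3}\}$ |
| Lower bound | Theorem 1 | Theorem 1 | Theorem 2 |
| Upper bound | Corollary 7 | Corollary 7 | Theorem 9 |

*Table 1: Results for $S\ge3$ and $P\ge1$. The upper bounds carry logarithmic factors and a factor of at most $d^{3/2}$.*

Our contributions are as follows.

- (Section 2) Once the comparator moves, the regret is polynomial in $T$ even if $\mathcal E_2=1$.
- (Section 4) For switching comparators, and for any finite policy class, the horizon can be replaced by $\mathcal E_1$. Up to an additive term, this needs no knowledge of $\mathcal E_1$. Another tuning of the same algorithm is optimal in $\mathcal E_2$.
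- (Section 5) A multi-scale version attains the optimal rate for bounded path length.

These results concern regret only. Our algorithms are not computationally efficient, and they take $S$ or $P$ as input.

**Techniques.** The upper bounds rest on three ideas.

- A group of comparators with small weight $p$ is probed with a fixed probability $\gamma$, but only a fraction $p/\gamma$ of the way towards it. By convexity, this costs no more than playing it with probability $p$.
- Extrapolating from a short step magnifies the prediction error. We cap the result, which understates a comparator's advantage only in rounds with a large error.
- For drifting comparators, the shorter the step towards a comparator, the more coarsely we track it.

**Related work.** The closest work is that of Wei, Luo and Agarwal (2020) on contextual bandits with finitely many actions and a loss predictor. They prove the rate $\min\{\sqrt T,\sqrt{\mathcal E_2}T^{1/4}\}$ and show that it cannot be attained without knowing $\mathcal E_2$. We use their device of giving up on errors above a threshold $\sigma$ at a cost of $\mathcal E_2/\sigma$. Our first lower bound adapts the hidden-opportunity constructions of that paper, Daniely et al. (2015) and Wei, Hong and Lu (2016).

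Without predictors, Bakhtiari et al. (2026) give static regret $\widetilde O(d^{3/2}\sqrt T)$ for convex bandits, and Zhao et al. (2021) give earlier dynamic bounds. Yang and Mohri (2016) and Wang et al. (2026) study predicted gradients. Yu et al. (2026) obtain gradient-variation dynamic regret from two evaluations per round.

Our sampling distribution is a smoothed version of the *core* of Bubeck, Eldan and Lee (2021), and we use their convexity inequality. We also use outlier removal (Dunagan and Vempala, 2004), a robust scatter matrix (Maronna, 1976) and multi-scale entropy regularization (Bubeck, Cohen, Lee and Lee, 2019).

## 2 Problem Description and Lower Bounds

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\mathcal K$ be compact and convex with $\mathbb B\subseteq\mathcal K\subseteq R\mathbb B$. Let $\mathcal F$ be the class of convex $G$-Lipschitz functions from $\mathcal K$ to $[0,1]$, where $G\ge1$.

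An adversary fixes losses $f_t\in\mathcal F$ and predictions $m_t$ for $T\ge16$ rounds. In round $t$ the learner sees $m_t$, plays $x_t\in\mathcal K$ and observes only $f_t(x_t)$. Its regret against $u=(u_1,\dots,u_T)$ is

$$\mathrm{Reg}(u)=\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big).$$

We assume $m_t\in\mathcal F$. Otherwise we replace it by a nearest member of $\mathcal F$ in the supremum norm, which at most doubles its error.

Write $z_t=f_t-m_t$ and $e_t=\|z_t\|_\infty\le1$. Noise that does not depend on the action is part of $f_t$ and counts towards $e_t$. A result stated in terms of $\mathcal E_1$ or $\mathcal E_2$ assumes the corresponding budget

$$\textstyle\sum_te_t\le\mathcal E_1\qquad\text{or}\qquad\sum_te_t^2\le\mathcal E_2,\qquad \mathcal E_1,\mathcal E_2\in[1,T].$$

The *greedy* rule, which minimizes $m_t$, has regret at most $2\sum_te_t\le2\sqrt{T\sum_te_t^2}$ against every $u$. This is the baseline for our first question.

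**(Q1)** *Can the horizon in the switching rate $\sqrt{ST}$ be replaced by the prediction error?*

For the squared error it cannot. Both lower bounds are proved in Appendix B.

**Theorem 1.** *Let $\mathcal K=\mathbb B$, $G=1$ and $3\le S\le T$. For every algorithm and either budget, there are affine losses and predictions, and a comparator with at most $S$ constant pieces, for which the regret is respectively*

$$\Omega\big(\min\{\mathcal E_1,\sqrt{S\mathcal E_1}\}\big)\quad\text{or}\quad\Omega\big(\min\{\sqrt{\mathcal E_2}S^{1/3}T^{1/6},\sqrt S(\mathcal E_2T)^{1/4}\}\big).$$

With two arms in place of a convex domain, the same argument gives $\Omega(\min\{\mathcal E_1,\sqrt T\})$ already for $S=3$. An algorithm that matches Theorem 1 must therefore exploit the points between comparators.

**(Q2)** *What is the optimal regret when the comparator has path length $\sum_t\|u_{t+1}-u_t\|\le P$?*

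**Theorem 2.** *Let $\mathcal K=\mathbb B$, $G=1$ and $P\ge1$. For every algorithm there are an instance with budget $\mathcal E_2$ and a comparator of path length at most $P$ for which the regret is $\Omega(\min\{\sqrt{\mathcal E_2T},(P\mathcal E_2T)^{1/3}\})$.*

**Other notation.** The symbol $\widetilde O$ hides polylogarithmic factors in $d,T,G,R$. We write $(v)_+=\max\{v,0\}$ and $\|v\|_{A^{-1}}^2=v^\top A^{-1}v$. Expectation given the history before round $t$ is $\mathbb E_t$. Within one round we drop the index $t$ from $f,m,z,e$.

## 3 A Common Framework

Both algorithms keep weights on a finite set of comparators and estimate how much each would gain over a base point. The three lemmas of this section are proved in Appendix C.

### 3.1 Probing with short steps

Fix $\varepsilon\in(0,1/2]$ and $\Lambda\ge d$. For a finitely supported distribution $\nu$ with mean $\mu$ and covariance $\Sigma$, let

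$$\mathrm{Ell}(\nu)=\{y:\ \|y-\mu\|^2_{(\Sigma+\varepsilon^2I/d)^{-1}}\le\Lambda\}.$$

Call $\nu$ *regular* if this ellipsoid contains its support.

**Lemma 3.** *There is $\lambda\in(0,1/2]$, depending only on $\Lambda$ and $T$, with $1/\lambda=O(\Lambda\ln^2(\Lambda T))$, for which the following holds with $\delta=\lambda/T^3$. For every regular $\nu$ on $(1-\varepsilon)\mathcal K$ there is a random point $X\in\mathcal K$ with mean $\mu$ such that, writing $X_y=(1-\lambda)X+\lambda y$:*

*(a) If $Y\sim\nu$ is independent of $X$, then $\mathbb Eg(X_Y)\ge\mathbb Eg(X)-\lambda G\varepsilon$ for all $g\in\mathcal F$.*

*(b) For each $y\in\mathrm{Ell}(\nu)$ there is a function $\rho_y$ with values in $[0,4]$ such that $|\mathbb E\varphi(X_y)-\mathbb E[\rho_y(X)\varphi(X)]|\le\delta\|\varphi\|_\infty$ for all bounded measurable $\varphi$.*

A *probe* of $\nu$ from a base point $b\in\mathcal K$ plays $b$ or $X$ according to a fair coin. Let $q$ be the law of the point played.

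Consider a target $y\in\mathcal K$ and a step $\theta\in(0,1]$ such that $y'=b+\theta(y-b)$ lies in $\mathrm{Ell}(\nu)$. Define

$$\Gamma_y(g)=\frac{\lambda g(b)+(1-\lambda)g(X)-g(X_{y'})}{\theta\lambda}.$$

For convex $g$ we have $g(b)-g(y)\le\Gamma_y(g)$ for every value of $X$. Applying this once to $f$ and once to $m$ gives our key inequality:

$$f(b)-f(y)\le\Gamma_y(m)+\min\{\Gamma_y(z),\,2e\}.\tag{1}$$

The minimum lets us cap the estimate. For a level $s>0$ and $(\alpha_1,\alpha_2,\alpha_3)=(\lambda,1-\lambda,-1)$, let $\varphi_i(v)=\alpha_iv$ if $|v|\le s$, and $\varphi_i(v)=4s$ otherwise. The predicted gain of $y$ and its correction are

$$a=\mathbb E\Gamma_y(m),\qquad\hat g=\frac2{\theta\lambda}\begin{cases}\varphi_1(z(b))&\text{if the coin selects }b,\\ \varphi_2(z(X))+\rho_{y'}(X)\varphi_3(z(X))&\text{if it selects }X.\end{cases}\tag{2}$$

One observation determines $\hat g$ for all targets.

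**Lemma 4.** *Let $\psi_s(v)=|v|\mathbf 1\{|v|>s\}$, and let $x\sim q$ be the point played. Then*

$$f(b)-f(y)\le a+\mathbb E\hat g+2(e-s/\theta)_++\frac{4s\delta}{\theta\lambda},\tag{3}$$

$$a+\mathbb E\hat g\le\mathbb E\Gamma_y(f)+\frac{50\,\mathbb E\psi_s(z(x))+(5+4s)\delta}{\theta\lambda},\tag{4}$$

$$|\hat g|\le\frac{40\min\{|z(x)|,s\}}{\theta\lambda}.\tag{5}$$

### 3.2 Updating the weights

Let $\Pi$ be a finite set of policies. Policy $\pi$ recommends $\pi_t\in\mathcal K$, which is fixed in advance and revealed at the start of round $t$. We identify $\pi$ with its point mass in the simplex $\Delta_\Pi$.

Each policy has descriptions $\pi^0,\dots,\pi^\kappa$, where $\pi^0=\pi$ and $\pi^k$ takes $N_k$ values. For $Q\in\Delta_\Pi$, let $Q^k$ be the law of $\pi^k$. Given learning rates $\eta_k>0$, define

$$D(U,Q)=\sum_{k=0}^\kappa\frac{\mathrm{KL}(U^k\|Q^k)}{\eta_k},\qquad\mathrm{Step}(Q,g)=\arg\max_{U\in\Delta_\Pi}\{\langle U,g\rangle-D(U,Q)\}.$$

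A *plan* for $Q$ consists of:

- a randomized rule for choosing the point $x$;
- a vector $a\in\mathbb R^\Pi$ known before playing, bounded uniformly over $Q$;
- a vector $\hat g=\sum_k\hat g_k$ computed after playing, where $\hat g_k(\pi)$ depends on $\pi$ only through $\pi^k$ and $|\eta_k\hat g_k(\pi)|\le1$.

The *excess* of the plan at $\pi$ is

$$\mathrm{Exc}_Q(\pi)=\mathbb Ef(x)-f(\pi_t)-\langle\pi-Q,\,a+\mathbb E\hat g\rangle+\sum_k\eta_k\mathbb E\langle Q,\hat g_k^2\rangle.$$

The vector $a$ can be large, so we include it in the weights before playing. Since it also depends on those weights, we need a fixed point. Take a sufficiently fine triangulation of $\Delta_\Pi$, and let $\beta_v(Q)$ be the barycentric coordinate of $Q$ at the vertex $v$.

> **Algorithm 1: Optimistic mirror descent with plans.**
>
> Let $Q_1'$ be the average, over $k$, of a distribution under which $\pi^k$ is uniform. In round $t$:
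>
> 1. Form a plan for every vertex $v$, with prediction vector $a_v$.
> 2. Find $Q_t$ with $Q_t=\mathrm{Step}\big(Q_t',\sum_v\beta_v(Q_t)a_v\big)$.
> 3. Draw $v_t\sim\beta(Q_t)$, follow its plan, and obtain $\hat g$.
> 4. Set $Q'_{t+1}=\mathrm{Step}(Q_t,\hat g)$.

**Lemma 5.** *Algorithm 1 is well defined. For every $\pi$ we have $D(\pi,Q_1')\le\sum_k\eta_k^{-1}\ln((\kappa+1)N_k)$, and in every round*

$$\mathbb E_tf_t(x_t)-f_t(\pi_t)\le D(\pi,Q_t')-\mathbb E_tD(\pi,Q'_{t+1})+\mathbb E_t\mathrm{Exc}_{v_t}(\pi)+1/T.$$

## 4 Algorithms for Switching Comparators

We first compete with an arbitrary class of $N\ge2$ policies. The difficulty is a policy that has small weight $p$ and is better than predicted. Playing it with probability $p$ produces estimates of size $1/p$. Raising that probability to $\gamma$ controls the estimates, but costs $\gamma T$ even with perfect predictions.

A step of length $\theta=p/\gamma$, taken with probability $\gamma$, avoids this cost. The capped estimate may now overstate the gain by about $e/\theta$. The learner pays for this only in proportion to the weight $p$, so the price is $\gamma e$ per round.

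Take $\kappa=0$ and

$$\varepsilon=\frac1{GRT},\qquad\Lambda=2d\ln(1+dR^2/\varepsilon^2),\qquad J=\lceil\log_2T\rceil.$$

For parameters $\gamma\in(0,1/J]$ and $\sigma\in(0,1]$, set $\eta_0=\gamma\lambda/(80\sigma)$.

> **Plan A, for weights $Q$.**
>
> 1. Let $y(\pi)=(1-\varepsilon)\pi_t$. Split the support of $y$ under $Q$ into a remainder of mass at most $1/T$ and at most $J$ groups. Group $j$ has mass $p_j\ge1/(2T)$ and a regular conditional law (Lemma 11).
> 2. Let $b$ be the mean of $y$ conditioned on the union of the groups. Set $r_j=\max\{p_j,\gamma\}$ and $\theta_j=p_j/r_j$. Let $\nu_j$ be the law of $b+\theta_j(y-b)$ given group $j$.
> 3. With probability $r_j/2$, probe $\nu_j$ from $b$. With the remaining probability, play $b$.
> 4. For $y(\pi)$ in group $j$, use (2) with step $\theta_j$ and level $s=\theta_j\sigma$. Multiply $\hat g(\pi)$ by $2/r_j$ if $\nu_j$ was probed, and set it to zero otherwise. For all other policies set $a(\pi)=1$ and $\hat g(\pi)=0$.

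**Theorem 6.** *Against every $\pi\in\Pi$, Algorithm 1 with Plan A has regret*

$$\widetilde O\Big(1+d\Big[\frac{\sigma\ln N}\gamma+\gamma\sum_te_t+\sum_te_t\mathbf 1\{e_t>\sigma\}\Big]\Big).$$

*Given the budget, either a tuning of this algorithm or the greedy rule attains, respectively,*

$$\widetilde O\big(d\sqrt{\mathcal E_1\ln N}\big)\quad\text{or}\quad\widetilde O\Big(d\min\big\{\sqrt{\mathcal E_2}\,T^{1/6}(\ln N)^{1/3},\ (\mathcal E_2T)^{1/4}\sqrt{\ln N}\big\}\Big).$$

The proof is in Appendix D. Now let $\Pi$ consist of all sequences with at most $S$ pieces and values in a $1/(GT)$-net of $\mathcal K$. Then $\ln N=\widetilde O(dS)$, and rounding a comparator to the net costs at most one. Together with the greedy bound, this matches Theorem 1 and answers (Q1).

**Corollary 7.** *Against comparators with at most $S$ pieces, the following regrets are achievable:*

$$\widetilde O\big(d^{3/2}\sqrt{S\mathcal E_1}\big)\quad\text{and}\quad\widetilde O\Big(\min\big\{d^{4/3}\sqrt{\mathcal E_2}S^{1/3}T^{1/6},\ d^{3/2}\sqrt S(\mathcal E_2T)^{1/4}\big\}\Big).$$

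**Adaptive version with unknown error.** The learner never observes $e_t$. With $\sigma=1$, however, the analysis involves only the errors at probed points, and a doubling trick applies (Appendix D).

**Theorem 8.** *There is an algorithm that takes no error budget as input and has regret $\widetilde O\big(d\sqrt{\ln N\sum_te_t}+d\ln N\big)$ against every $\pi\in\Pi$.*

Thus one algorithm improves on the $\sqrt T$ rate whenever the total squared error is polynomially smaller than $T$.

## 5 Algorithms for Drifting Comparators

Let $\mathcal K=\mathbb B$ and $G=1$. Approximating a drifting comparator by a switching one does not give the optimal rate, because it charges a small move as much as a jump across the domain. We instead keep approximations at all resolutions. Set

$$\varepsilon=d(P\mathcal E_2/T^2)^{1/3},\qquad s=\mathcal E_2^{2/3}/(PT)^{1/3},\qquad\Lambda=6000d.$$

We may assume $\varepsilon\le1/2$, since otherwise Theorem 9 below is trivial. Let $\kappa=\lceil\log_2(2/\varepsilon)\rceil$, $\varepsilon_k=2^k\varepsilon$ and $\eta_k=\lambda/(40\cdot2^ks)$.

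Fix an $\varepsilon$-net of $(1-\varepsilon)\mathbb B$ with at most $(3/\varepsilon)^d$ points. Given a comparator $u$ and a level $k$, start an anchor at $u_1$ and reset it to $u_t$ whenever $u_t$ is more than $\varepsilon_k$ away. Let $y_t^k$ be a net point nearest to the anchor. The sequence $y^k$ switches at most $P/\varepsilon_k$ times, and

$$\|y_t^k-u_t\|\le3\varepsilon_k,\qquad\|y_t^k-y_t^0\|\le6\varepsilon_k.\tag{6}$$

Let $\Pi$ be the finite set of tuples $(y^0,\dots,y^\kappa)$ that arise from comparators of path length at most $P$. Put $\pi^k=(y^k,\dots,y^\kappa)$ and $\pi_t=y_t^0$.

> **Plan B, for weights $Q$.**
>
> 1. Write $y=y_t^0$ and $b=\mathbb E_Qy$. Find a positive definite $A$ with
> $$A=\frac{\varepsilon^2}dI+\mathbb E_Q\frac{(y-b)(y-b)^\top}{\omega(y)},\qquad\text{where }\ \omega(v)=1+\frac{\|v-b\|_{A^{-1}}}{\sqrt d}.$$
> 2. Let $k(\pi)$ be the largest $k\le\kappa$ with $\omega(y_t^k)\ge12\cdot2^k$, or zero if there is none. Put $w=2^{k(\pi)}$, $\hat y=y_t^{k(\pi)}$ and $W=\mathbb E_Qw$.
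> 3. Let $\nu$ be the law of $b+(y-b)/w$ under the weights $Q(\pi)w(\pi)/W$. Probe $\nu$ from $b$.
> 4. For each $\pi$, use (2) with target $\hat y$, step $1/w$ and level $s$. Add $6w\varepsilon$ to $a(\pi)$, and set $\hat g_k(\pi)=\hat g(\pi)\mathbf 1\{k(\pi)=k\}$.

A step of $2^{-k}$ forces a learning rate that is $2^k$ times smaller. The description used at that level is also about $2^k$ times shorter, and the two effects cancel.

**Theorem 9.** *For $P\ge1$, Algorithm 1 with Plan B has regret $\widetilde O(d(P\mathcal E_2T)^{1/3})$ against every comparator of path length at most $P$.*

The proof is in Appendix E. With the greedy bound, this matches Theorem 2 and answers (Q2). We leave open efficient implementation, adaptation to $S$ and $P$, and the optimal dependence on $d$.

## References

- A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
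- S. Bubeck, M. Cohen, J. Lee and Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. SODA, 2019.
- S. Bubeck, R. Eldan and Y. T. Lee. Kernel-based methods for bandit convex optimization. JACM, 2021.
- A. Daniely, A. Gonen and S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.
- J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.
- A. Jadbabaie, A. Rakhlin, S. Shahrampour and K. Sridharan. Online optimization: Competing with dynamic comparators. AISTATS, 2015.
- X. Liu, D. Baudry, J. Zimmert, P. Rebeschini and A. Akhavan. Non-stationary bandit convex optimization: A comprehensive study. NeurIPS, 2025.
- R. Maronna. Robust M-estimators of multivariate location and scatter. Annals of Statistics, 1976.
- A. Rakhlin and K. Sridharan. Online learning with predictable sequences. COLT, 2013.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
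- S. Wang, A. Barik and V. Tan. Bandit convex optimization with gradient prediction adaptivity. arXiv:2605.22191, 2026.
- C.-Y. Wei, Y.-T. Hong and C.-J. Lu. Tracking the best expert in non-stationary stochastic environments. NeurIPS, 2016.
- C.-Y. Wei, H. Luo and A. Agarwal. Taking a hint: How to leverage loss predictors in contextual bandits? COLT, 2020.
- S. Yang and M. Mohri. Optimistic bandit convex optimization. NeurIPS, 2016.
- H. Yu, Y.-H. Yan and P. Zhao. Improved dimension dependence for bandit convex optimization with gradient variations. arXiv:2602.04761, 2026.
- P. Zhao, G. Wang, L. Zhang and Z.-H. Zhou. Bandit convex optimization in non-stationary environments. JMLR, 2021.

## Appendix A. A Concentration Inequality

**Lemma 10** (Tropp, 2012). *Let $Z_1,\dots,Z_n$ be independent positive semidefinite $d\times d$ matrices with $Z_i\preceq rI$ and $\sum_i\mathbb EZ_i\succeq cI$. Then $\sum_iZ_i\succeq(c/2)I$ with probability at least $1-d\exp(-c/(8r))$.*

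## Appendix B. Proofs for Lower Bounds

In both proofs we draw the instance and the comparator at random before play. The budgets hold for every draw, so it suffices to bound the average regret. In rounds left over by rounding, $f_t=m_t=1/2$ and the comparator stays put.

**Proof of Theorem 1.** Use $B=\lceil S/16\rceil$ blocks of length $H=\lfloor T/B\rfloor\ge8$. Fix $\tau\in(0,1/4]$ and an integer $\ell$ with $\sqrt{\tau H}\le\ell\le\lceil\sqrt H\rceil$. Divide each block into $n=\lfloor H/\ell\rfloor\ge2$ windows of length $\ell$, and set $\Delta=\tau H/(4\ell^2)\le1/4$. Since $n-1\ge H/(3\ell)$,

$$\Delta\ell\le(n-1)\tau.\tag{7}$$

Let $\bar x=(1+x(1))/2\in[0,1]$, where $x(1)$ is the first coordinate of $x$. In every window the prediction is $m_t(x)=1/2+\Delta\bar x$.

Independently for each block, with probability $1/2$ no window is special, and otherwise one uniformly random window is special. With independent $\xi_t$ uniform on $[-\tau,\tau]$, let

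$$f_t(x)=\tfrac12+\xi_t+\begin{cases}-\Delta\bar x&\text{in a special window,}\\ +\Delta\bar x&\text{in any other window.}\end{cases}$$

The comparator has $\bar u_t=1$ in special windows and $\bar u_t=0$ in the others. It has at most $2B+1\le S$ pieces, and every round has nonnegative regret.

Condition on the history before a block. Let $C_i$ be the expected value of $\Delta\sum_t\bar x_t$ over window $i$ when no window is special. In that case the regret in the block is $\sum_iC_i$.

Making window $i$ special changes the law of an observation at $x$ in that window by at most $\Delta\bar x/\tau$ in total variation. Coupling the rounds in order, the two laws of the history through window $i$ differ by at most $C_i/\tau$. By (7), the regret when window $i$ is special is therefore at least

$$\Delta\ell-C_i-\Delta\ell\,C_i/\tau\ge\Delta\ell-nC_i.$$

The average regret in the block is at least

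$$\frac12\sum_iC_i+\frac1{2n}\sum_i(\Delta\ell-nC_i)=\frac{\Delta\ell}2.$$

Over all blocks this is at least $\tau T/(16\ell)$. Moreover, $e_t\le\tau+2\Delta$ in special windows and $e_t\le\tau$ elsewhere.

- For the first bound, take $\tau=\mathcal E_1/(4T)$ and $\ell=\lceil\sqrt{\tau H}\rceil$. Then $\sum_te_t\le\tau T+2\Delta\ell B\le\mathcal E_1$.
- For the second, take $\tau=\frac14\sqrt{\mathcal E_2/T}$ and $\ell=\lceil\max\{H^{1/3},\sqrt{\tau H}\}\rceil$. Then $\sum_te_t^2\le2\tau^2T+8\Delta^2\ell B\le\frac52\tau^2T\le\mathcal E_2$.

Substituting these values and $H=\Theta(T/S)$ into $\tau T/(16\ell)$ proves the theorem. ∎

For the remark on two arms, restrict $\bar x$ to $\{0,1\}$, remove the noise, and use one block with $\ell=\lfloor\sqrt T/2\rfloor$ and any $\Delta\le1/4$. The total variation is at most $C_i/\Delta$ and $n\ge\ell+1$. The regret is again at least $\Delta\ell/2$, while $\sum_te_t\le2\Delta\ell$.

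**Proof of Theorem 2.** Let $\tau=\frac14\sqrt{\mathcal E_2/T}$, $\ell=\lceil(2\tau T/P)^{2/3}\rceil\le T$ and $r=\tau/\sqrt\ell$. In each block of $\ell$ rounds the comparator is $(\pm r,0,\dots,0)$, with an independent uniform sign. Its path length is at most $2rT/\ell\le P$. Set

$$m_t(x)=\tfrac14+\tfrac14|x(1)|,\qquad f_t(x)=\tfrac14+\tfrac14|x(1)-u_t(1)|+\xi_t,$$

where the $\xi_t$ are independent with density $\tau^{-1}\cos^2(\pi v/(2\tau))$ on $[-\tau,\tau]$. Since $e_t\le2\tau$, the budget holds.

The square root of this density has a derivative of $L^2$ norm $\pi/(2\tau)$. Two shifts of the density at distance at most $r/2$ therefore have Hellinger affinity at least $1-\pi^2/(32\ell)$.

Within a block, the laws of the history under the two signs thus have affinity at least $1-\pi^2/32\ge2/3$. Their common mass is at least half the squared affinity, hence at least $2/9$.

At any point, the regrets under the two signs sum to at least $r/2$. Each of at least $T/2$ rounds therefore has average regret at least $r/18$. The total is $\Omega(\tau T/\sqrt\ell)$, as claimed. ∎

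## Appendix C. Omitted Details for the Framework

**Proof of Lemma 3.** Let $n=\lceil10^4\Lambda L^2\rceil$ and $\lambda=1/n$. Here $L\ge1$ is of order $\ln(\Lambda T)$ and large enough that $4n\exp(-L)\le\lambda/T^3$.

For $i\ge0$ draw independently $Y_i,Y_i'\sim\nu$, a uniformly random signed basis vector $V_i$, and $\zeta_i\sim\mathcal N(0,1/(8L))$. Let $\bar\zeta_i$ be $\zeta_i$ clipped to $[-1,1]$, and define

$$D_i=\frac{Y_i-Y_i'}2+\varepsilon V_i,\qquad U_i=\frac{Y_i+Y_i'}2+\bar\zeta_iD_i,\qquad X=\sum_{i\ge0}\lambda(1-\lambda)^iU_i.$$

Each $U_i$ has mean $\mu$ and lies in $(1-\varepsilon)\mathcal K+\varepsilon\mathbb B\subseteq\mathcal K$. The same holds for $X$. Also $X=\lambda U_0+(1-\lambda)X'$, where $X'$ has the law of $X$ and is independent of the variables with index zero.

*(a)* Convexity and Lipschitzness give

$$g(X)\le\tfrac{1+\bar\zeta_0}2g\big((1-\lambda)X'+\lambda Y_0\big)+\tfrac{1-\bar\zeta_0}2g\big((1-\lambda)X'+\lambda Y_0'\big)+\lambda G\varepsilon.$$

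Taking expectations proves (a).

*(b)* The point $X+\lambda(y-U_0)$ has the law of $X_y$. We absorb this displacement into the Gaussian variables. With $A=\Sigma+\varepsilon^2I/d$, regularity and $\Lambda\ge d$ give

$$\|D_i\|_{A^{-1}}\le2\sqrt\Lambda,\qquad\|y-U_0\|_{A^{-1}}\le3\sqrt\Lambda,\qquad\mathbb ED_iD_i^\top\succeq A/2.$$

By Lemma 10, $\sum_{i=1}^nD_iD_i^\top\succeq nA/4$ except with probability $d\exp(-L)$. On this event, the minimum-norm solution of $\sum_{i=1}^nc_iD_i=y-U_0$ has $\|c\|^2\le36\Lambda/n$. Set $h_i=c_i/(1-\lambda)^i$. Since $(1-\lambda)^n\ge1/4$,

$$\|h\|^2\le576\Lambda/n\le1/(16L^2).$$

Condition on everything except $\zeta=(\zeta_1,\dots,\zeta_n)$, which fixes $h$, and write $X=F(\zeta)$. Except with probability $2n\exp(-L)$, we have $\|\zeta\|_\infty\le1/2$. Then neither $\zeta$ nor $\zeta+h$ is clipped, so

$$X+\lambda(y-U_0)=F(\zeta+h).$$

The density ratio of the shifted Gaussian to the unshifted one, evaluated at $\zeta+h$, is $\exp(8L\langle\zeta,h\rangle+4L\|h\|^2)$. The variable $8L\langle\zeta,h\rangle$ is a centered Gaussian of variance at most $1/(2L)$. Hence the ratio is at most $\exp(5/4)<4$ except with probability $\exp(-L)$.

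Collecting the failure probabilities, every Borel set $B$ satisfies

$$\Pr(X_y\in B)\le4\Pr(X\in B)+\delta.$$

Let $\rho_y$ be the density of the absolutely continuous part of $\mathrm{law}(X_y)$ with respect to $\mathrm{law}(X)$, truncated at $4$. Then $\mathrm{law}(X_y)-\rho_y\,\mathrm{law}(X)$ is a nonnegative measure of mass at most $\delta$, which proves (b). ∎

**Proof of Lemma 4.** We have $|\varphi_i(v)|\le4\min\{|v|,s\}$, which gives (5).

Let $(v_1,v_2,v_3)=(z(b),z(X),z(X_{y'}))$ and $\Phi=\sum_i\varphi_i(v_i)$. By Lemma 3(b),

$$|\theta\lambda\,\mathbb E\hat g-\mathbb E\Phi|\le4s\delta.$$

If all $|v_i|\le s$, then $\Phi=\theta\lambda\Gamma_y(z)$. Otherwise $\Phi\ge2s$, because $\sum_i|\alpha_i|=2$. In both cases,

$$\min\{\Gamma_y(z),2e\}\le\frac\Phi{\theta\lambda}+2(e-s/\theta)_+.$$

Taking expectations in (1) now gives (3).

Finally, $\Phi\le\theta\lambda\Gamma_y(z)+5\sum_i\psi_s(v_i)$. Lemma 3(b) and $|z|\le1$ give $\mathbb E\sum_i\psi_s(v_i)\le10\,\mathbb E\psi_s(z(x))+\delta$, and (4) follows. ∎

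**Proof of Lemma 5.** Under $Q_1'$, each value of $\pi^k$ has probability at least $1/((\kappa+1)N_k)$. This gives the bound on $D(\pi,Q_1')$.

The function $D$ is the Bregman divergence of a weighted sum of negative entropies. Because this sum includes the entropy on $\Pi$ itself, $\mathrm{Step}(Q,g)$ is unique, has full support, and is continuous in $g$ whenever $Q$ has full support. The coordinates $\beta_v$ are continuous, so $Q_t$ exists by Brouwer's theorem.

For $Q^+=\mathrm{Step}(Q,g)$, first-order optimality gives

$$\langle\pi-Q^+,g\rangle\le D(\pi,Q)-D(\pi,Q^+)-D(Q^+,Q).$$

Apply this to both updates, with $\bar a=\sum_v\beta_v(Q_t)a_v$, to obtain

$$\langle\pi-Q_t,\bar a+\hat g\rangle\le D(\pi,Q_t')-D(\pi,Q_{t+1}')+\big[\langle Q_{t+1}'-Q_t,\hat g\rangle-D(Q_{t+1}',Q_t)\big].$$

The bracket splits into one term per level. By the variational formula for KL divergence and $\exp(v)\le1+v+v^2$ for $v\le1$, term $k$ is at most

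$$\eta_k^{-1}\ln\langle Q_t,\exp(\eta_k\hat g_k)\rangle-\langle Q_t,\hat g_k\rangle\le\eta_k\langle Q_t,\hat g_k^2\rangle.$$

Take expectations, noting that $\bar a=\mathbb E_ta_{v_t}$. Replacing $Q_t$ by $v_t$ in the inner products changes the inequality by at most $\|v_t-Q_t\|_1(\|a_{v_t}\|_\infty+2\sum_k\eta_k^{-1})$. This is at most $1/T$ for a fine enough triangulation. The definition of the excess now gives the claim. ∎

## Appendix D. Omitted Details for Switching Comparators

**Lemma 11.** *The partition in Plan A exists, and every $\nu_j$ is regular.*

**Proof.** Consider a finitely supported distribution $\nu$ on $R\mathbb B$. For a subset $B$ of its support with conditional mean $\mu_B$, let

$$A_B=\frac{\varepsilon^2}dI+\sum_{y\in B}\nu(y)(y-\mu_B)(y-\mu_B)^\top.$$

Starting from the whole support, repeatedly delete a point $y$ with $\|y-\mu_B\|^2_{A_B^{-1}}>\Lambda$. Recentering can only reduce a second-moment matrix, so

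$$A_{B\setminus\{y\}}\preceq A_B-\nu(y)(y-\mu_B)(y-\mu_B)^\top.$$

By concavity, $\ln\det A_B$ falls by at least $\Lambda\nu(y)$. Its total decrease is at most $d\ln(1+dR^2/\varepsilon^2)=\Lambda/2$, so at least half of the mass survives. Normalizing the surviving mass only increases the covariance, so its conditional law is regular.

Take the surviving points as a group. Repeat with the conditional law of the deleted points until their original mass is at most $1/T$. This yields at most $J$ groups, each of mass at least $1/(2T)$.

Contracting a distribution by $\theta_j\le1$ scales its deviations by $\theta_j$ and its covariance by $\theta_j^2$, which preserves regularity. ∎

**Proof of Theorem 6.** Plan A is valid: $\sum_jr_j\le1+J\gamma\le2$, the steps are at least $1/(2T)$, and (5) gives $|\hat g(\pi)|\le80\sigma/(\gamma\lambda)=1/\eta_0$.

Let $X^j$ and $q_j$ be the random point and the probe distribution of $\nu_j$. Define

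$$Z=\sum_j\mathbb E_{x\sim q_j}|z(x)|\le Je,\qquad H=\sum_jr_j\big(\mathbb Ef(X^j)-f(b)\big).$$

If $\mu_j$ is the mean of group $j$, then $\sum_jr_j(\mathbb EX^j-b)=\sum_jp_j(\mu_j-b)=0$. Jensen's inequality therefore gives $H\ge0$. We bound the four parts of the excess.

*The learner's loss.* By construction, $\mathbb Ef(x)-f(b)=H/4$.

*The comparator's gain.* By (3), and trivially for policies outside the groups,

$$f(b)-f(\pi_t)-a(\pi)-\mathbb E\hat g(\pi)\le2(e-\sigma)_++O(1/T).$$

*The average gain.* By Lemma 3(a), the average of $\mathbb E\Gamma_y(f)$ over group $j$ is at most $(f(b)-\mathbb Ef(X^j)+G\varepsilon)/\theta_j$. Using (4) and $p_j/\theta_j=r_j$,

$$\langle Q,a+\mathbb E\hat g\rangle\le-H+\frac{50}\lambda\sum_jr_j\,\mathbb E_{x\sim q_j}\psi_{\theta_j\sigma}(z(x))+O(1/T).$$

Each group has either $r_j=\gamma$, or $r_j=p_j$ and $\theta_j=1$. The last sum is therefore at most $\gamma Z+e\mathbf 1\{e>\sigma\}$.

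*The second moment.* By (5) and $\min\{|z|,\theta_j\sigma\}^2\le\theta_j\sigma|z|$,

$$\eta_0\mathbb E\langle Q,\hat g^2\rangle\le\eta_0\sum_jp_j\frac{r_j}2\Big(\frac{80}{r_j\theta_j\lambda}\Big)^2\theta_j\sigma\,\mathbb E_{x\sim q_j}|z(x)|=\frac{40\gamma Z}\lambda.$$

Adding the four bounds gives

$$\mathrm{Exc}_Q(\pi)\le\frac{90\gamma Z+52e\mathbf 1\{e>\sigma\}}\lambda+O(1/T).\tag{8}$$

Since $1/\lambda=\widetilde O(d)$, summing Lemma 5 over the rounds proves the first claim.

*Tuning for $\mathcal E_1$.* If $\mathcal E_1\ge\ln N$, take $\sigma=1$ and $\gamma=J^{-1}\sqrt{\ln N/\mathcal E_1}$. Otherwise the greedy rule has regret at most $2\mathcal E_1\le2\sqrt{\mathcal E_1\ln N}$.

*Tuning for $\mathcal E_2$.* The previous tuning with $\mathcal E_1=\sqrt{\mathcal E_2T}$ gives the second term of the minimum. For the first term, the greedy rule suffices if $\ln N>T$. Otherwise let

$$\gamma=J^{-1}(\ln N/T)^{1/3},\qquad\sigma=\sqrt{\mathcal E_2/T}\,(T/\ln N)^{1/3}.$$

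If $\sigma\le1$, use $\sum_te_t\mathbf 1\{e_t>\sigma\}\le\mathcal E_2/\sigma$. All three bracketed terms in the theorem are then $\widetilde O(\sqrt{\mathcal E_2}T^{1/6}(\ln N)^{1/3})$. If $\sigma>1$, the second term of the minimum is already the smaller one. ∎

**Proof of Theorem 8.** Use $\sigma=1$, so that the indicator in (8) vanishes. Let $\hat Z_t=2|z_t(x_t)|/r_j$ if group $j$ is probed in round $t$, and $\hat Z_t=0$ if no group is. Given the plan, $\hat Z_t$ is observable, has mean $Z\le Je_t$, and is at most $2/\gamma$.

Run epochs $i=0,1,\dots$, each with fresh weights and $\gamma_i=2^{-i}/J$. End epoch $i$ once its sum of $\hat Z_t$ exceeds $\ln N/\gamma_i^2$. That sum is then at most $\ln N/\gamma_i^2+2/\gamma_i$.

The epoch containing round $t$ is determined before that round, so we can sum Lemma 5 and (8) over an epoch. Given that it starts, epoch $i$ has expected regret $O(\ln N/(\lambda\gamma_i))$.

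Let $I$ be the last epoch. If $I\ge1$, then epoch $I-1$ exceeded its threshold. In all cases,

$$1/\gamma_I\le J+2\sqrt{\textstyle\sum_t\hat Z_t/\ln N}.$$

Summing the geometric series and applying Jensen's inequality bounds the regret by $O\big(\lambda^{-1}\big(J\ln N+\sqrt{J\ln N\sum_te_t}\big)\big)$. ∎

## Appendix E. Omitted Details for Drifting Comparators

**Lemma 12.** *In Plan B the matrix $A$ exists, $1\le W\le3$, and $\nu$ is regular with mean $b$. Moreover, $b+(\hat y-b)/w\in\mathrm{Ell}(\nu)$ for every $\pi$.*

**Proof.** The right side of the equation for $A$ maps the compact convex set $\{A:\ 0\preceq A-\varepsilon^2I/d\preceq I\}$ continuously into itself. Brouwer's theorem gives a solution. Multiplying the equation by $A^{-1}$ and taking traces gives

$$d\ge d\,\mathbb E_Q\frac{(\omega(y)-1)^2}{\omega(y)}\ge d\,\big(\mathbb E_Q\omega(y)-2\big),$$

so $\mathbb E_Q\omega(y)\le3$.

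Since $A\succeq\varepsilon^2I/d$, the function $\omega$ is $(1/\varepsilon)$-Lipschitz. If the test in step 2 holds at level $k(\pi)$, then (6) gives $\omega(y)\ge6w$. Otherwise $w=1\le\omega(y)$. Hence $w\le\omega(y)$ always, and $W\le3$.

On $\mathbb B$ we have $\omega\le1+2/\varepsilon<12\cdot2^\kappa$. Thus $k(\pi)<\kappa$, and the test fails at level $k(\pi)+1$. By (6),

$$\omega(y)\le24w+12w=36w,\qquad\omega(\hat y)\le42w.$$

The mean of $\nu$ is $b+\mathbb E_Q[y-b]/W=b$. Its covariance is $\Sigma=W^{-1}\mathbb E_Q[(y-b)(y-b)^\top/w]$, so $\Sigma+\varepsilon^2I/d\succeq A/3$. In the norm defining $\mathrm{Ell}(\nu)$, both $(y-b)/w$ and $(\hat y-b)/w$ therefore have squared length at most $3\cdot42^2d\le\Lambda$. ∎

**Proof of Theorem 9.** The event $\{k(\pi)=k\}$ and the target used on it depend only on $\pi^k$. By (5), $|\eta_k\hat g_k|\le1$. Hence Plan B is valid.

We have $\varepsilon\ge1/T$, $w\le4T$ and $s\le T$, so all terms involving $\delta$ in Lemma 4 are $O(1/T)$. Let $H=\mathbb Ef(X)-f(b)$, which is nonnegative by Jensen's inequality. We again bound the four parts of the excess.

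*The learner's loss.* We have $\mathbb Ef(x)-f(b)=H/2$.

*The comparator's gain.* The bonus $6w\varepsilon$ covers $f(\hat y)-f(y)$ by (6). Thus (3) gives

$$f(b)-f(\pi_t)-a(\pi)-\mathbb E\hat g(\pi)\le2(e-s)_++O(1/T)\le2e^2/s+O(1/T).$$

*The average gain.* With the common step $1/w$, Lipschitzness gives $\Gamma_{\hat y}(f)\le\Gamma_y(f)+6w\varepsilon$. By the definition of $\nu$ and Lemma 3(a), with $Y\sim\nu$,

$$\mathbb E_Q\,\mathbb E\Gamma_y(f)=\frac W\lambda\,\mathbb E\big[\lambda f(b)+(1-\lambda)f(X)-f(X_Y)\big]\le W(\varepsilon-H).$$

Combining this with (4), $\psi_s(z)\le e^2/s$ and $1\le W\le3$,

$$\langle Q,a+\mathbb E\hat g\rangle\le-H+39\varepsilon+\frac{150e^2}{s\lambda}+O(1/T).$$

*The second moment.* By (5),

$$\sum_k\eta_k\mathbb E\langle Q,\hat g_k^2\rangle\le\mathbb E_Q\Big[\frac\lambda{40ws}\Big(\frac{40we}\lambda\Big)^2\Big]\le\frac{120e^2}{s\lambda}.$$

Altogether, $\mathrm{Exc}_Q(\pi)\le O(\varepsilon+e^2/(s\lambda))$.

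It remains to bound the initial divergence. Since $\varepsilon_j\le4\le4P$, the sequence $y^j$ has at most $5P/\varepsilon_j$ pieces. Each piece is specified by a starting time and a net point. Summing over $j\ge k$ gives $\ln((\kappa+1)N_k)=\widetilde O(dP/\varepsilon_k)$, and hence

$$D(\pi,Q_1')=\widetilde O\Big(\sum_{k=0}^\kappa\frac{2^ks}\lambda\cdot\frac{dP}{2^k\varepsilon}\Big)=\widetilde O\Big(\frac{sdP}{\lambda\varepsilon}\Big).$$

By (6), the policy built from $u$ has total loss at most $3\varepsilon T$ more than $u$. Lemma 5 now gives

$$\mathrm{Reg}(u)\le\widetilde O\Big(\varepsilon T+\frac1\lambda\Big[\frac{\mathcal E_2}s+\frac{sdP}\varepsilon\Big]\Big).$$

Both bracketed terms equal $(P\mathcal E_2T)^{1/3}$, while $\varepsilon T=d(P\mathcal E_2T)^{1/3}$ and $1/\lambda=\widetilde O(d)$. This proves the theorem. ∎
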